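# Global Observability of Sensorless Synchronous Machine Drives: Sharp Ambiguity Bounds and Exact Local Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many rotor motions can explain the voltages and currents of a synchronous machine over a time interval. The magnetic circuit is linear, the parameters are known, and the signals are smooth and noise-free. Under a measurable excitation condition, the largest possible number is two for the wound-rotor machine, three for the interior permanent-magnet machine and four for the reluctance machine. The number three falls to two if the load torque is known and viscous friction is present. For trajectories along which the derivative of the flux with respect to position does not vanish, necessary and sufficient conditions for local observability follow. Under a current limit, optimal rotation angles that guarantee global observability are obtained for the wound-rotor and interior permanent-magnet machines.

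## I. Introduction

Electric traction relies heavily on synchronous machines (SMs). The rotor may carry a winding (WRSM), interior or surface permanent magnets (IPMSM, SPMSM), or no excitation, as in the reluctance machine (SyRM). A sensorless drive has to recover the rotor motion from electrical signals, so it matters whether these signals determine that motion.

The usual tool is the rank test of Hermann and Krener [1], applied to permanent-magnet machines in [2]. Koteich, Maloum, Duc and Sandou [3], [4] treated all SMs together. They found that local observability holds when the rotor speed differs from the speed, in the rotor frame, of an *observability vector*. This condition is local and only sufficient. For the WRSM it also involves an approximation.

Global questions are studied through indistinguishable trajectories, as in [5] for induction motors. The SPMSM is observable at nonzero speed [6]. When its resistance is also unknown, Bernard and Praly [7] bound the number of solutions by six. Loss of observability at steady states of zero frequency is shown in [8]. For the IPMSM, a globally convergent observer exists under a current limit and persistent excitation [9]. The closest result to the present one is due to Li, Nahid-Mobarakeh and Emadi [10]: the IPMSM has at most four indistinguishable speed-position pairs.

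In the present work, the model is required to hold over a whole time interval, however short. The main result is that, under the excitation condition of Section IV-A, the largest number of indistinguishable motions is as follows.

| | SPMSM | WRSM | IPMSM | SyRM |
|---|---|---|---|---|
| Unknown load | 1 | 2 | 3 | 4 |
| Known load, positive friction | 1 | 2 | 2 | 4 |

Every entry is attained. The SPMSM column is known, and the IPMSM column lowers the count of [10]. These bounds lead to an exact replacement for the criterion of [3] (Theorem 5). Rotation angles that remove all ambiguity under a current limit are given in Theorem 6.

Section II defines the observability notions, and Section III gives the models. Section IV contains the analysis. Section V shows by examples that the bounds are optimal.

## II. Observability theory

### A. Problem statement

A *record* consists of the voltages and currents of a machine on an interval $[0,t_1]$, with $t_1>0$. A *motion* is a rotor position as a function of time, modulo $2\pi$. All signals are smooth. Given a record produced by a motion $\theta$, the problem is to find all motions that could have produced it.

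### B. Definitions

*a) Compatibility.* With *unknown load*, a motion $\hat\theta$ is compatible if it satisfies the electrical equations with the given record. It then satisfies the mechanical equation for some load torque. With *known load*, it must also satisfy the mechanical equation with the true load torque $T_l(t)$. In that setting the viscous friction coefficient $f_v$ is always assumed positive.

Upper bounds for unknown load therefore also hold for known load.

*b) Global observability.* The machine is globally observable along the trajectory if $\theta$ is the only compatible motion.

*c) Local observability.* It is locally observable along the trajectory if $\theta$ is isolated, for the uniform norm, among compatible motions.

Both notions refer to the input that was actually applied.

## III. Synchronous machine model

### A. Model of the WRSM

The model is that of [3], in complex notation. Let $v,i,\psi\in\mathbb C$ be the stator voltage, current and flux, and let the index $f$ denote the field winding. Write
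$$z=e^{j\theta},\qquad \omega=\dot\theta,\qquad i\bar z=i_d+ji_q,\qquad \langle A,B\rangle=\operatorname{Re}(A\bar B).$$
With $L_0=(L_d+L_q)/2$, $L_\delta=2L_2=L_d-L_q$, $M_f\ne0$ and $m=M_fi_f$, the electrical equations are
$$\dot\psi=v-R_si,\qquad \dot\psi_f=v_f-R_fi_f,\tag{1}$$
$$\psi=L_0i+L_2\bar i z^2+mz,\qquad \psi_f=L_fi_f+M_fi_d.\tag{2}$$
The non-salient case $L_\delta=0$ is allowed. The active flux [11] is
$$\xi=\psi-L_qi=az,\qquad a=m+L_\delta i_d,\tag{3}$$
and the mechanical equation is
$$J\ddot\theta+f_v\dot\theta=p(T_m-T_l),\qquad T_m=\tfrac32p\operatorname{Im}(\bar\xi i)=\tfrac32p\,a\,i_q.\tag{4}$$
The record determines the electromotive force
$$e=v-R_si-L_q\frac{di}{dt}=\dot\xi=(\dot a+ja\omega)z.\tag{5}$$

The *flux* of a motion is the function of time $\Psi=(\psi,\psi_f)$. Its derivative with respect to position, at fixed currents, is
$$W=\big((L_\delta i_q+ja)z,\;M_fi_q\big).\tag{6}$$
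The observability vector of [3] is $\Psi_{\mathcal O}=a+jL_\Delta i_q$, where $L_\Delta=L_\delta-M_f^2/L_f$. Its phase $\theta_{\mathcal O}$ is defined only when $\Psi_{\mathcal O}\neq0$, and then $W\ne0$.

### B. Models of the other SMs

For the other machines, the field equation and the second components of $\Psi$ and $W$ are deleted, and $L_\Delta=L_\delta$.

- The IPMSM has $m=\psi_r>0$ and $L_\delta\neq0$.
- The SPMSM has $m=\psi_r>0$ and $L_\delta=0$.
- The SyRM has $m=0$ and $L_\delta\ne0$.

## IV. Synchronous machine observability

Each theorem of this section is stated at the end of the argument that proves it. A hat marks quantities computed from $\hat\theta$ and the recorded currents.

### A. Flux offsets

By (1), $\hat\theta$ satisfies the electrical equations if and only if $\hat\Psi-\Psi$ is constant. Equivalently, the *offsets*
$$C=\hat\xi-\xi\qquad\text{and, for the WRSM,}\qquad c=\hat i_d-i_d\tag{7}$$
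are constant. In particular, two compatible motions that meet at one instant have the same flux.

A record is called **excited** in the following cases:

- WRSM, IPMSM or SPMSM with known load: $e\not\equiv0$.
- The same machines with unknown load: $e$ does not vanish identically on any subinterval.
- SyRM: $i$ never vanishes, and $v-R_si-L_0\,di/dt\not\equiv0$.

By (5), $e\neq0$ whenever the rotor turns with nonzero active flux, or $\dot a\ne0$.

For the first three machines, flux and currents determine $\xi$ and $a$. For the WRSM this follows from (2) and (3). For the magnet machines it follows from
$$\psi_ra=|\xi|^2-L_\delta\langle i,\xi\rangle.\tag{8}$$
So two motions with the same flux agree wherever their active flux is nonzero. For an excited record with unknown load, these instants are dense. With known load they contain an interval, and uniqueness for the differential equation (4) extends the agreement to $[0,t_1]$.

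Now consider any SM, with $W\neq0$ on $[0,t_1]$. By compactness, the map from position to $\Psi$ is injective on a neighborhood of $\theta(t)$ whose size does not depend on $t$. Distinct motions close to $\theta$ thus have distinct fluxes. This proves the following.

**Lemma 1.** *(i) For an excited record of a WRSM, IPMSM or SPMSM, distinct compatible motions have distinct fluxes.*

*(ii) For any SM, if $W$ never vanishes and the compatible motions have finitely many fluxes, the machine is locally observable.*

### B. WRSM observability conditions

Let the record be excited. Since $\hat a=a+L_\delta c$, all compatible motions have the same $\dot a$. At an instant where $e\ne0$, equation (5) gives
$$\hat z=\frac{e}{\dot a\pm j\sqrt{|e|^2-\dot a^2}}.$$
There are at most two positions at that instant, hence at most two fluxes. This uses only $e\not\equiv0$. If $\omega=0$ at that instant, the square root vanishes and there is one flux.

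A second motion satisfies, at all times,
$$|\xi+C|^2=(a+L_\delta c)^2,\qquad \langle i,\xi+C\rangle=(a+L_\delta c)(i_d+c).\tag{9}$$
It also satisfies $|C|^2-L_\delta^2c^2=a\hat a|z-\hat z|^2$. This constant is nonzero. Indeed, the two motions never meet, and the nonconstant function $\xi$ takes a value other than $0$ and $-C$.

Conversely, suppose (9) holds with $|C|\ne|L_\delta c|$. Then $a+L_\delta c$ never vanishes, since a zero would give $C=-\xi$ and $L_\delta c=-a$. So $\hat z=(\xi+C)/(a+L_\delta c)$ is smooth and has modulus one. By (9), it has the constant offsets $(C,c)\neq(0,0)$.

**Theorem 1.** *An excited WRSM record has at most two compatible motions. It has only one if $\omega=0$ and $e\neq0$ at some instant. With unknown load, it has two if and only if (9) holds on $[0,t_1]$ for some constants $C\in\mathbb C$, $c\in\mathbb R$ with $|C|\ne|L_\delta c|$.*

### C. IPMSM observability with unknown load

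It will be shown that four distinct fluxes force $e\equiv0$.

Choose the flux unit so that $\psi_r=1$, and put $w=L_2\bar i$. Consider compatible motions $z_k=e^{j\theta_k}$ with distinct offsets $C_k$. A double index denotes a difference, such as $z_{kl}=z_k-z_l$. With $\zeta_k=1/z_k$ and $\tilde w=\bar w$, compatibility reads
$$z_{kl}\big(1+w(z_k+z_l)\big)=C_{kl},\tag{10}$$
$$\zeta_{kl}\big(1+\tilde w(\zeta_k+\zeta_l)\big)=\bar C_{kl}.\tag{11}$$

*1) Collinear offsets.* After a rotation of the stator frame and a common translation of the offsets, the $C_k$ are real. Write $\xi_k=x+C_k+jh$ and $L_\delta i=b_1+jb_2$, with real functions $x,h,b_1,b_2$. By (8), $a_k=Q(C_k)$, where
$$Q(Y)=(Y+x)^2+h^2-b_1(Y+x)-b_2h=Y^2+q_1Y+q_0.$$
Since $a_k^2=|\xi_k|^2$, each $C_k$ is a root of
$$\begin{aligned}\Pi(Y)&=Q(Y)^2-(Y+x)^2-h^2\\&=Y^4+2q_1Y^3+(q_1^2+2q_0-1)Y^2+2(q_1q_0-x)Y+q_0^2-x^2-h^2.\end{aligned}\tag{12}$$
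Four distinct roots fix $\Pi$. Its coefficients then fix $q_1,q_0,x,h^2$, in that order. Hence $\xi$ is constant.

*2) Non-collinear offsets.* Regard (10)–(11) as algebraic equations in independent unknowns $z_1,\dots,z_4\in\mathbb C^*$ and $w,\tilde w\in\mathbb C$. The claim is that they have finitely many solutions. By continuity, $\xi_1=z_1+wz_1^2+\bar w$ is then constant.

The proof examines the boundary points of a complex configuration curve, an idea used for linkages in [12]. If the solution set is infinite, it contains an irreducible curve. The unknowns are then meromorphic functions, not all constant, on a compact connected Riemann surface $X$. By (10), no $z_{kl}$ with $k\ne l$ vanishes identically. Consider the cross-ratio
$$\chi=\frac{z_{12}z_{34}}{z_{13}z_{24}}=\frac{\zeta_{12}\zeta_{34}}{\zeta_{13}\zeta_{24}}.$$

*Step 1: $\chi$ is constant.* Suppose not. Then $w\not\equiv0$ and $\tilde w\not\equiv0$, and $\chi$ has a zero $P\in X$. All limits are taken at $P$, and $A\asymp B$ means that $A/B$ has a finite nonzero limit.

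Put $u_k=\frac12+wz_k$. These functions also have cross-ratio $\chi$, and (10) gives $u_k^2-u_l^2=wC_{kl}$. Let $u$ be one of the $u_k$ with lowest order at $P$, and let $\epsilon_k=\lim u_k/u$. Then
$$\epsilon_k^2-\epsilon_l^2=C_{kl}\lim w/u^2.$$
If the last limit were nonzero, the $\epsilon_k$ would be distinct, giving $\chi(P)\ne0$. Thus $w/u^2\to0$ and every $\epsilon_k$ equals $\pm1$. It follows that
$$z_{kl}\sim\frac{C_{kl}}{2\epsilon_ku}\quad\text{if }\epsilon_k=\epsilon_l,\qquad z_{kl}\sim\frac{2\epsilon_ku}{w}\quad\text{if }\epsilon_k=-\epsilon_l.$$
Differences of the first kind are negligible compared with those of the second kind.

If at least three signs agree, the numerator and denominator of $\chi$ have the same order. Among the splittings into two pairs, only $\epsilon_1=\epsilon_2=-\epsilon_3=-\epsilon_4$ gives $\chi(P)=0$. The same reasoning applies to (11), with $\tilde u_k=\frac12+\tilde w\zeta_k$ and a corresponding $\tilde u$. Therefore
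$$\frac{z_{12}}{z_{34}}\to-\frac{C_{12}}{C_{34}},\qquad \frac{\zeta_{12}}{\zeta_{34}}\to-\frac{\bar C_{12}}{\bar C_{34}}.$$
Dividing the second relation by the first gives
$$\frac{z_3z_4}{z_1z_2}\to\frac{\bar C_{12}C_{34}}{\bar C_{34}C_{12}}.\tag{13}$$

Double transpositions of the indices preserve $\chi$ and the splitting, so assume that $z_1$ has lowest order. Both $z_{12}$ and $z_{34}$ are $o(z_{13})$, hence $o(z_1)$. So $z_2\sim z_1$. By (13), $z_3\asymp z_4\asymp z_1$, and so $z_3\sim z_4$. Moreover,
$$\frac1{u\tilde u}\asymp z_{12}\zeta_{12}=-\frac{z_{12}^2}{z_1z_2}\to0,$$
so $u$ or $\tilde u$ has a pole. In the first case, $z_3/z_1=(u_3-\frac12)/(u_1-\frac12)\to-1$. In the second case, $\zeta_3/\zeta_1\to-1$ in the same way. The limit in (13) is therefore $1$, which means that $C_{12}$ and $C_{34}$ are parallel.

The permuted cross-ratios are also nonconstant. Hence $C_{13}\parallel C_{24}$ and $C_{14}\parallel C_{23}$ as well. Number the offsets so that $C_1,C_2,C_3$ are not collinear. The first two relations say that the four points form a parallelogram, and the third says that its diagonals are parallel. This is a contradiction.

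*Step 2: all unknowns are constant.* This step uses the classical link between constant cross-ratios and Riccati equations. Work on a coordinate disc of $X$ where all unknowns are holomorphic and the $z_k$ are distinct and nonzero. A prime denotes differentiation on the disc.

Let $g(Y)=g_0+g_1Y+g_2Y^2$ be the polynomial with $z_k'=g(z_k)$ for $k=1,2,3$. The four velocities $g(z_k)$ leave $\chi$ stationary, since they give $(\log z_{kl})'=g_1+g_2(z_k+z_l)$. Because $\chi'=0$ and $\partial\chi/\partial z_4\ne0$, also $z_4'=g(z_4)$.

Differentiating (10) shows that $(1+2wY)g(Y)+w'Y^2$ takes the same value at the four points $z_k$. Its degree is at most three, so it is independent of $Y$:
$$wg_2=0,\qquad g_2+2wg_1+w'=0,\qquad g_1+2wg_0=0.$$
The first two equations give $g_2\equiv0$, whether or not $w\equiv0$. Since $\zeta_k'=-(g_2+g_1\zeta_k+g_0\zeta_k^2)$, the same argument applied to (11) gives $g_0\equiv0$. Then $g_1\equiv0$, so $z_k'=w'=\tilde w'=0$. This contradicts the choice of $X$ and proves the claim.

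**Theorem 2.** *If $e\not\equiv0$, the compatible motions of an IPMSM have at most three fluxes. An excited IPMSM record has at most three compatible motions.*

### D. IPMSM observability with known load

Suppose that $e\not\equiv0$ and that three motions with distinct offsets satisfy (4) with the same load. A contradiction will be derived. Subtracting the mechanical equations gives
$$J\ddot\theta_{kl}+f_v\dot\theta_{kl}=G_{kl},\qquad G_{kl}=\kappa\,(C_{kl}w-\bar C_{kl}\tilde w),\tag{14}$$
where $\kappa$ is a nonzero imaginary constant.

*1) The configuration curve.* Consider the complex solutions of (10)–(11) with three indices, and put $\lambda_k=z_k/z_3$. By (10), $z_3$ and $wz_3^2$ are the coefficients of $Y$ and $Y^2$ in the quadratic that takes the values $C_k$ at the points $\lambda_k$. Likewise, $\zeta_3$ and $\tilde w\zeta_3^2$ are obtained from $\bar C_k$ and $1/\lambda_k$. A solution is thus determined by $(\lambda_1,\lambda_2)$.

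The rational expressions for $z_3$ and $\zeta_3$ both have a pole along $\lambda_1=\lambda_2$. So $z_3\zeta_3=1$ is a nontrivial relation, and the solution set has dimension at most one.

On a short time interval where $e\ne0$, the motions therefore trace a regular arc of an irreducible curve. Let $X$ be the compact Riemann surface of this curve. An identity between meromorphic functions or forms that holds along the arc holds on $X$.

*2) A point at infinity.* The ratios $\lambda_k$ are not all constant. At some $P\in X$, the orders of $z_1,z_2,z_3$ are therefore not all equal, so the lowest or the highest order occurs only once. Mirror reflection of the machine exchanges $(z_k,w,C_k)$ with $(\zeta_k,\tilde w,\bar C_k)$ and preserves (14). We may thus assume $z_2,z_3=o(z_1)$ at $P$.

If $z_1$ were bounded, (10) would make $wz_1^2$ bounded. Then $z_k+wz_k^2\to0$ for $k=2,3$, which gives $C_{23}=0$. Hence $z_1\to\infty$, and (10) yields
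$$wz_1\to-1,\qquad w\to0,\qquad z_{23}\to C_{23}.$$
If $z_2$ or $z_3$ were unbounded, then $z_2\sim z_3\to\infty$. Equation (11) would give $\tilde w\zeta_k^2\to\bar C_{k1}$ for $k=2,3$, and again $C_{23}=0$.

So $z_2,z_3$ have distinct finite limits $Z_2,Z_3$. Number them so that $Z_3\ne0$. By (11), $\tilde w(P)$ is finite, and
$$Z_k+\tilde w(P)=\bar C_{k1}Z_k^2,\qquad k=2,3.\tag{15}$$
If $Z_2=0$, then $\tilde w(P)=0$ and $Z_3=C_{32}$. Consequently
$$Z_2=0\quad\Longrightarrow\quad C_{32}\bar C_{31}=1.\tag{16}$$

*3) The mechanical equations on $X$.* The form $d\theta_{12}=-j\,d\log(z_1/z_2)$ has a simple pole at $P$. The derivation $\partial=d/d\theta_{12}$ therefore preserves the order of a pole at $P$. It sends a function that is finite at $P$ to one that vanishes there.

Put $F=d\theta_{23}/d\theta_{12}$, which is meromorphic on $X$, and put $\Omega=\dot\theta_{12}$ on the arc. Since $\dot\theta_{23}=F\Omega$, equation (14) gives
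$$G_{23}=FG_{12}+J\Omega^2\,\partial F.\tag{17}$$

Suppose $F$ is nonconstant. Then (17) extends $\Omega^2$ meromorphically to $X$. After shortening the arc and passing to a branched double cover if necessary, $\Omega\not\equiv0$ is itself meromorphic. The point $P$ is replaced by a preimage, which preserves the facts above. Equation (14) becomes $G_{12}=\Omega(J\partial\Omega+f_v)$. A pole of $\Omega$ at $P$ would give $G_{12}$ a pole of twice the order, but $G_{12}(P)$ is finite. Thus, for nonconstant $F$,
$$\Omega(P)\text{ is finite},\qquad G_{12}\sim f_v\Omega.\tag{18}$$

*4) Non-collinear offsets.* By (16), $Z_2\ne0$. So $d\theta_{23}$ is regular at $P$, and both $F$ and $\partial F$ vanish there. If $F$ is constant, then $F=0$ and $G_{23}=0$. Otherwise (17) and (18) give $G_{23}=o(G_{12})$. In both cases,
$$C_{23}w-\bar C_{23}\tilde w=o(|w|+|\tilde w|),$$
so $\tilde w=O(w)$. Now (15) gives $Z_k=1/\bar C_{k1}$. Since $\zeta_1=-w+o(w)$, equation (11) gives, for $k=2,3$,
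$$\zeta_k=Z_k^{-1}-w-\tilde wZ_k^{-2}+o(w),\qquad\text{hence}\qquad z_k=Z_k+Z_k^2w+\tilde w+o(w).$$
Substitution in (10) for the pair $(2,3)$ yields $2w(Z_2^2-Z_3^2)=o(w)$. Thus $C_{21}=\pm C_{31}$, contrary to non-collinearity.

*5) Collinear offsets.* Take the $C_k$ real, and put
$$\phi=C_{23}\theta_1+C_{31}\theta_2+C_{12}\theta_3=C_{23}\theta_{12}-C_{12}\theta_{23}.$$
By (14), $J\ddot\phi+f_v\dot\phi=0$.

Let $n_1>0$ be the order of the pole of $z_1$ at $P$, and let $n_2\ge0$ be the order of vanishing of $z_2$. The residue of $j\,d\phi$ at $P$ is $n_1C_{32}+n_2C_{31}$. It is nonzero, because by (16) its two terms have the same sign when $n_2>0$.

If $F$ is nonconstant, then $\dot\phi=(C_{23}-C_{12}F)\Omega$ is meromorphic. The form $f_v\,d\phi=-J\,d\dot\phi$ is then exact and has no residue, a contradiction.

If $F$ is constant, then $C_{23}-C_{12}F\ne0$, because $d\phi\ne0$. Equation (17) reduces to $w=\tilde w$. So $i$ is real along the arc, and $Q(-x)=h^2$ in the notation of (12).

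Let $\rho(t)$ be the fourth root of $\Pi$. Comparing coefficients in (12) expresses $q_1,q_0,x,h^2$ as polynomials in $\rho$, with respective leading terms
$$-\rho/2,\qquad-\rho^2/8,\qquad\rho^3/16,\qquad-\rho^6/256.$$
Therefore $Q(-x)-h^2$ is a polynomial in $\rho$ with leading term $\rho^6/128$. It vanishes along the arc, so $\rho$ is constant there. Then $\xi$ is constant, contradicting $e\ne0$.

**Theorem 3.** *With known load, $f_v>0$ and $e\not\equiv0$, an IPMSM record has at most two compatible motions.*

### E. Other SMs observability conditions

For the SPMSM, $\psi_r(\hat z-z)=C$. If $C\ne0$, then $z$ lies on two distinct circles and is constant. This recovers the known result [6].

For the SyRM, put $S=\psi-L_0i=L_2\bar iz^2$. Compatibility gives $|S+C|=|S|$. If $C\ne0$, then $S$ lies on the perpendicular bisector of $0$ and $-C$, and this line determines $C$. A nonconstant $S$ lies on at most one line, so there are at most two fluxes. If $i$ never vanishes, each flux determines $\hat z$ up to a constant sign.

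**Theorem 4.** *An SPMSM with $\omega\not\equiv0$ is globally observable. An excited SyRM record has at most four compatible motions.*

### F. Exact local observability conditions

Assume that $W$ never vanishes. Consider the following degenerate regimes, each required to hold on all of $[0,t_1]$:

- **(D1)** Any SM: the position and all currents are constant.
- **(D2)** SPMSM: the position is constant.
- **(D3)** SyRM: $\bar iz^2$ is constant.
- **(D4)** Non-salient WRSM: $i_f\equiv0$.

*1) Unknown load.* In (D1)–(D3), equation (2) shows that the compatible motions close to $\theta$ are exactly the constant shifts $\theta+\varepsilon$. In (D4), $W\ne0$ means $i_q\ne0$. The equation $\langle i,\hat z\rangle=i_d+c$ then has a solution close to $z$ for every small $c$, and this solution is compatible. Local observability thus fails in all four regimes.

Suppose that none of them holds. By Lemma 1(ii), it suffices to show that there are finitely many fluxes. The preceding subsections leave only the WRSM and the IPMSM with $e\equiv0$. In that case $\hat\xi$ and $\hat a$ are constant for every compatible motion.

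If $\hat a=0$, then $L_\delta\ne0$, since (D4) is excluded. All such motions have $\hat\xi=0$ and $\hat i_d=-m/L_\delta$, so they share one flux.

If $\hat a\ne0$, the motion is at rest. For two such motions, $\langle i,\hat z_1-\hat z_2\rangle$ is constant. Three points of a circle are never collinear, so three such motions would make $i$ constant. Then $m=\hat a-L_\delta\hat i_d$ is constant, and so are $\hat\Psi$ and $\Psi$. This gives $W\omega=0$, which is (D1). Hence there are at most three fluxes in all.

*2) Known load.* Only (D1)–(D4) need examination. In (D1)–(D3), the shift $\theta+\varepsilon$ satisfies (4) if and only if it gives the same torque as $\theta$. At a fixed instant, the torque is a nonconstant trigonometric polynomial in $\varepsilon$, unless $i=0$ or $L_\delta=m=0$. Outside (D4), local observability therefore fails exactly in (D1) with $i=0$.

In (D4) the torque is zero. Every compatible motion then has the form $\theta+\eta$, where $\eta=A+B\tau$ and $\tau=e^{-f_vt/J}$. If $i_d$ and $i_q$ are constant, all constant shifts are compatible.

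Conversely, let distinct compatible $\eta_n=A_n+B_n\tau$ tend to zero. For large $n$ their offsets $c_n$ are distinct, and
$$i_d\cos\eta_n+i_q\sin\eta_n-i_d-c_n=0.\tag{19}$$
Any four rows $(e^{j\eta_n},e^{-j\eta_n},1,c_n)$ thus have zero determinant. Suppose that four of the slopes are distinct, say $B_1>B_2>B_3>B_4$. The frequency $B_1-B_4$ in $\tau$ then occurs once in the determinant, with a coefficient of modulus $|c_2-c_3|\ne0$. This is impossible.

So $B_n$ takes finitely many values and is eventually zero. Applying (19) to two distinct small nonzero constants $\eta_n$ shows that $i_d$ and $i_q$ are constant.

**Theorem 5.** *Let $W\ne0$ on $[0,t_1]$.*

*(i) With unknown load, an SM is locally observable along the trajectory if and only if none of (D1)–(D4) holds.*

*(ii) With known load and $f_v>0$, local observability fails exactly in two cases: (D1) with $i=0$, and (D4) with $i_d,i_q$ constant.*

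In particular, an IPMSM or a salient WRSM with $W\neq0$ is locally observable as soon as its position or one of its currents varies.

### G. Global observability after a finite rotation

Let $\Theta=\max\theta-\min\theta$ be the electrical angle swept by a continuous lift of $\theta$. Put $b=L_\delta i$, and assume the current limit $|b|<|m|$ on $[0,t_1]$. For the IPMSM this is Assumption 1 of [9].

Under this limit, $\hat a$ never vanishes and has the sign of $m$. By Section IV-A, a second compatible motion satisfies $\hat z\ne z$ at all times. Suppose that one exists.

*1) IPMSM.* Here $0<a,\hat a<2\psi_r$ and $C=\hat a\hat z-az\ne0$. If $\Theta\ge\pi$, then $z$ is parallel to $C$ at one instant and perpendicular to it at another. At the first instant $\hat z=-z$, so $|C|=a+\hat a=2\psi_r$. At the second, $\hat a^2=a^2+|C|^2>4\psi_r^2$. This is a contradiction.

*2) WRSM.* Let $|b|\le r|m|$ with $0\le r<1$. Take $m>0$, the other sign being symmetric. Put $d=\hat a-a$ and $\Gamma=a\hat z-\hat az$. Then $|\Gamma|=|C|$, and
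$$\langle b,\Gamma\rangle=a(\hat a-m)-\hat a(a-m)=md.$$
Hence $|d|\le r|C|$, and
$$\langle C,z\rangle=d-\hat a\big(1-\langle z,\hat z\rangle\big)<r|C|.$$
Thus $C\neq0$, and $z$ stays in a fixed open arc of length $\pi+2\arcsin r$.

**Theorem 6.** *Whether or not the load is known, global observability holds:*

*(i) for the IPMSM, if $|L_\delta i|<\psi_r$ on $[0,t_1]$ and $\Theta\ge\pi$;*

*(ii) for the WRSM, if $i_f\neq0$ and $|L_\delta i|\le r|M_fi_f|$ on $[0,t_1]$ for some $0\le r<1$, and $\Theta\ge\pi+2\arcsin r$.*

## V. Illustrative examples

In each example, currents and motions are prescribed, and the voltages are defined by (1)–(2).

### A. Two motions with the same load

Let $T_l=0$ and $\gamma>0$. For $0<\theta<\pi/2$, choose the currents so that $i$ is real and $a=\gamma/\sin\theta$:

- For the WRSM, take $i=0$ and $m=\gamma/\sin\theta$.
- For the IPMSM and the SyRM, take $i=(\gamma/\sin\theta-m)/(L_\delta\cos\theta)$.

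Solve (4) on a short interval, with $\omega(0)\ne0$. The resulting record is excited.

The motion $\hat\theta=-\theta$ has $\hat i_d=i_d$, $\hat\xi-\xi=-2j\gamma$ and $\hat T_m=-T_m$. It is therefore compatible with known load. For the SyRM, so are $\pi\pm\theta$. The bounds of Theorems 1, 3 and 4 are attained.

### B. Three IPMSM motions at arbitrarily small current

With $\psi_r=1$, equation (10) defines a map $(\theta_1,\theta_2,\theta_3,w)\mapsto(C_{12},C_{13})$ from $\mathbb R^5$ to $\mathbb R^4$. Take the $z_k$ to be the cube roots of unity, and take $0<w<1/2$. A tangent vector lies in the kernel of the differential if and only if, for some $\nu\in\mathbb C$,
$$j\dot\theta_kz_k(1+2wz_k)+\dot wz_k^2=\nu,\qquad k=1,2,3.$$
Since $\bar z_k^2=z_k$, these equations have real solutions $\dot\theta_k$, necessarily unique, exactly when
$$\operatorname{Re}\big[(\bar\nu+2w\nu-\dot w)z_k\big]=2w\operatorname{Re}\dot w,\qquad k=1,2,3.$$
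This is equivalent to $\operatorname{Re}\dot w=0$ and $\bar\nu+2w\nu=\dot w$. The kernel is thus a line, generated by $\dot w=j$ and $\nu=-j/(1-2w)$.

By the implicit function theorem, the level set through the chosen point is a smooth curve. At that point, $e=\nu+\dot{\bar w}\ne0$. A short piece of the curve gives an excited record with three compatible motions for unknown load. The bound of Theorem 2 is attained, and the current is as small as desired when $w$ is small.

### C. Optimality of the rotation angles

These examples use unknown load.

For the IPMSM, let $\sigma$ run over $[-\sigma_0,\sigma_0]$, with $\sigma_0<\pi/2$. For small $\varepsilon>0$, put
$$\beta=\arcsin\frac{\varepsilon}{\cos\sigma},\qquad \theta=\sigma-\beta,\qquad\hat\theta=\sigma+\beta,\qquad L_\delta\bar i=\psi_re^{-j\sigma}\,\frac{e^{-j\sigma}\cos\sigma-1}{\cos\beta}.$$
Then
$$\hat\xi-\xi=2je^{j\sigma}\sin\beta\,\big(\psi_r+L_\delta\bar ie^{j\sigma}\cos\beta\big)=2j\varepsilon\psi_r$$
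is constant. Also, $|L_\delta i|=\psi_r|\sin\sigma|/\cos\beta<\psi_r$ for small $\varepsilon$, and $\Theta\ge2\sigma_0$. So $\pi$ cannot be lowered in Theorem 6(i).

For the WRSM, fix $0\le r<1$, with $r=0$ and $i=0$ if the machine is non-salient. Let $\theta$ run over any compact subinterval of $(\arccos r,\,2\pi-\arccos r)$. Put
$$a=\frac{1-r^2}{2(r-\cos\theta)},\qquad \hat a=a+r,\qquad\hat z=\frac{az+1}{\hat a},\qquad\Gamma=a\hat z-\hat az.$$
Then $|\hat z|=|\Gamma|=1$. Choose $m=a/(1+r\langle\Gamma,z\rangle)$ and $b=L_\delta i=rm\Gamma$.

This gives $m+\langle b,z\rangle=a$. The identity $\langle b,\Gamma\rangle=rm$ then gives $m+\langle b,\hat z\rangle=\hat a$. Both offsets are constant, and $|b|=rm$. So the angle in Theorem 6(ii) cannot be lowered.

### D. Comparison with the observability vector criterion

The determinant computed in [3] is proportional to
$$(a^2+L_\Delta L_\delta i_q^2)\,\omega+L_\Delta\Big(\dot a\,i_q-a\frac{di_q}{dt}\Big).$$
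It vanishes identically in (D1)–(D4). Theorem 5 therefore gives local observability on a short interval around any instant where this determinant is nonzero.

The determinant also vanishes at standstill when $i_q\equiv0$ and $a$ varies. If $a\ne0$ and $\dot a\neq0$, an IPMSM is nevertheless locally observable by Theorem 5, and a WRSM is globally observable by Theorem 1.

Finally, take (D4) with $\omega\ne0$, constant $i_d$ and constant $i_q\ne0$. Then $\theta_{\mathcal O}$ is constant, so the approximate condition $\omega\ne\dot\theta_{\mathcal O}$ holds. Yet all constant shifts of $\theta$ are compatible with the record. The approximation made in [3] is not valid in this regime.

## VI. Conclusions

For excited records of synchronous machines with linear magnetics and known parameters, the largest number of indistinguishable rotor motions has been determined. This was done both for unknown load and for known load with positive viscous friction. When $W$ does not vanish, the trajectories that lose local observability have been listed completely. Under a current limit, an explicit rotation of less than one electrical turn makes the IPMSM and the WRSM globally observable.

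These are uniqueness results. They do not measure sensitivity to noise or parameter errors, and they do not cover magnetic saturation.

## References

[1] R. Hermann and A. J. Krener, "Nonlinear controllability and observability," *IEEE Trans. Autom. Control*, vol. 22, pp. 728–740, 1977.

[2] P. Vaclavek, P. Blaha, and I. Herman, "AC drive observability analysis," *IEEE Trans. Ind. Electron.*, vol. 60, pp. 3047–3059, 2013.

[3] M. Koteich, A. Maloum, G. Duc, and G. Sandou, "Observability analysis of sensorless synchronous machine drives," arXiv:1512.03666, 2015.

[4] M. Koteich, G. Duc, A. Maloum, and G. Sandou, "Observability of sensorless electric drives," arXiv:1602.04468, 2016.

[5] S. Ibarra-Rojas, J. Moreno, and G. Espinosa-Pérez, "Global observability analysis of sensorless induction motors," *Automatica*, vol. 40, pp. 1079–1085, 2004.

[6] N. Henwood, J. Malaizé, and L. Praly, "A robust nonlinear Luenberger observer for the sensorless control of SM-PMSM: Rotor position and magnets flux estimation," in *Proc. IECON*, 2012.

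[7] P. Bernard and L. Praly, "Estimation of position and resistance of a sensorless PMSM: A nonlinear Luenberger approach for a nonobservable system," *IEEE Trans. Autom. Control*, vol. 66, pp. 481–496, 2021.

[8] D. Basic, F. Malrait, and P. Rouchon, "Euler-Lagrange models with complex currents of three-phase electrical machines and observability issues," arXiv:0806.0387, 2008.

[9] R. Ortega, B. Yi, S. Vukosavic, K. Nam, and J. Choi, "A globally exponentially stable position observer for interior permanent magnet synchronous motors," arXiv:1905.00833, 2019.

[10] H. Li, B. Nahid-Mobarakeh, and A. Emadi, "Global observability of sensorless IPMSMs," *IEEE Trans. Autom. Control*, vol. 69, pp. 3365–3372, 2024.

[11] I. Boldea, M. Paicu, and G. Andreescu, "Active flux concept for motion-sensorless unified AC drives," *IEEE Trans. Power Electron.*, vol. 23, pp. 2612–2618, 2008.

[12] G. Hegedüs, J. Schicho, and H.-P. Schröcker, "The theory of bonds: A new method for the analysis of linkages," *Mech. Mach. Theory*, vol. 70, pp. 407–424, 2013.
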